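# Reusing Historical Trajectories without Importance Sampling: Global Optimality in Polynomial Time under Feature Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the action-value function of every policy is linear in known features. Natural policy gradient then finds a near-optimal policy if each iteration receives new, exploratory rollouts. Known lower bounds say that a fixed data set cannot replace these rollouts, even when it covers every feature direction. We show that this obstruction disappears when the data were produced by running policies. Our algorithm takes single transitions pooled from unknown, adaptively chosen policies. It runs in polynomial time and competes, at rate $n^{-1/2}$, with every policy whose features are covered. It needs no importance weights, bounded density ratios or Bellman completeness, and it tolerates approximation error. With exact features and full feature coverage, we also show that ordinary natural policy gradient, suitably initialized and stopped, is globally near-optimal without any new samples.

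## 1 Introduction

Natural policy gradient (NPG, see [8]) is one of the few policy optimization methods with a global theory under function approximation. With accurate features it competes with any policy, at a cost set by a relative condition number of feature covariances (see [2]). Policy iteration has a similar guarantee (see [11]). Both results require new rollouts at every iteration, which is expensive whenever interaction is.

Importance sampling is the usual way to reuse old rollouts. Lin, Wang and Zhou [12] reweight them by ratios of occupancy measures, and prove local convergence and a central limit theorem for the resulting NPG method. Montenegro et al. [13] show that reuse accelerates convergence to a stationary point. These results require the old and new policies to overlap, and [12] also takes the current advantage function as given. They leave open how good a policy the historical data determine, and whether that policy can be computed.

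A linear critic could replace the weights, since it extrapolates to states that were never visited. However, the known results on this approach are largely negative. Even if every $Q^\pi$ is linear and the feature covariance is well conditioned, off-policy evaluation can need exponentially many samples [20]. With discounting it can be impossible [3]. Choosing the sampled state-action pairs optimally in advance does not help [22], and neither do bounded density ratios [5].

Positive results therefore assume more. Some assume that the features are closed under Bellman backups (e.g. [7, 23]). Others assume that the temporal-difference equations of the *target* policy are well conditioned (see [14, 20]). The closest work is by Tkachuk, Weisz and Szepesvári [15], extended to evaluation in [16]. They use full trajectories of one memoryless policy and a bounded density ratio for every policy, and their algorithm is not computationally efficient. A recent preprint [24] takes up efficiency in this line of work. We have not compared its hypotheses in detail, and we claim no priority for efficiency under bounded density ratios.

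In this paper we show that stability is needed for only one policy, which may be unrelated to the target. Historical data supply such a policy, and convex optimization finds it. Our contributions are the following.

1. We give a polynomial-time algorithm that competes with every policy whose features are covered by the history, assuming approximately linear action values (Theorem 1). To our knowledge, no such guarantee was known under feature coverage alone, even with unlimited computation.
2. With exact features and full feature coverage, we prove that ordinary NPG with a least-squares temporal-difference (LSTD) critic needs no new samples (Theorem 2). We also evaluate any given policy from the same data (Theorem 3).
3. We isolate the property of historical data that these results use, and show that its threshold cannot be relaxed (Propositions 1 and 2).

Section 2 formulates the problem and presents the algorithm. Section 3 proves the main theorem, Section 4 treats NPG, and Section 5 gives the lower bound. Section 6 concludes. The lemmas are proved in the appendix.

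## 2 Problem Formulation and Algorithm Design

### 2.1 Preliminaries: Markov Decision Process

We consider a measurable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho_0$. Put $H=1/(1-\gamma)$.

Policies are stationary and randomized unless stated otherwise. We write $\eta(\pi)$ for the expected discounted return, $Q^\pi$ for the action-value function and $d^\pi$ for the normalized discounted occupancy measure. For functions $f$ and $v$, let
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad Pv(s,a)=\mathbb E[v(s')\mid s,a],\qquad P^\pi f=P[f(\cdot,\pi)].$$
The norm $\|\cdot\|$ is Euclidean, and $\operatorname{clip}$ is the projection onto $[0,1]$.

### 2.2 Preliminaries: Natural Policy Gradient

Let $\phi(s,a)\in\mathbb R^d$ be known features, and let $\pi_\theta(a|s)\propto\pi_0(a|s)\exp(\phi(s,a)^\top\theta)$. If $Q^{\pi_\theta}=\phi^\top w$, the policy gradient theorem gives $\nabla\eta(\theta)=HF(\theta)w$, where $F$ is the Fisher information matrix. An NPG step is therefore $\theta\leftarrow\theta+\alpha w$ (see [2, 8]). Reusing data amounts to estimating $w$ from the transitions of other policies.

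### 2.3 Policy Optimization with an Anchor

The *buffer* consists of $n\ge2$ transitions $(s_i,a_i,r_i,s_i')$ with $r_i=r(s_i,a_i)$. For a ridge parameter $\lambda\ge1$, put
$$\phi_i=\phi(s_i,a_i),\qquad \Lambda=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad \|x\|_\Lambda^2=x^\top\Lambda x,\qquad \|x\|_*^2=x^\top\Lambda^{-1}x.$$

**Definition 1.** The buffer has *margin* $m\in(0,1]$ if there exist actions $a_1',\dots,a_n'$ such that
$$\gamma^2\sum_i\phi(s_i',a_i')\phi(s_i',a_i')^\top\preceq(1-m)\Lambda.$$

These actions need not be known. Along a trajectory one can take the action that was played next, because that pair is itself in the buffer.

From a buffer with margin $m$, Lemma 1 below computes an *anchor* policy $b$ satisfying
$$\gamma^2\sum_i\phi(s_i',b)\phi(s_i',b)^\top\preceq(1-m/2)\Lambda.\tag{1}$$
The anchor ignores the rewards and may be a poor policy. Kolter [9] enforces a related matrix inequality by reweighting the data for a fixed policy. We keep the data and choose the policy.

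A *backup rule* is a measurable function $\Psi(s,x)$ that is nondecreasing and 1-Lipschitz in $x\in\mathbb R$, with $\Psi(\cdot,0)$ bounded. It has a unique bounded fixed point $q_\Psi$ and an empirical residual $R_\Psi$, given by
$$q_\Psi=r+\gamma P\big[\Psi(\cdot,q_\Psi(\cdot,b))\big],\qquad R_\Psi(w)=\Lambda w-\sum_i\phi_i\big(r_i+\gamma\Psi(s_i',\phi(s_i',b)^\top w)\big).$$
The fixed-point map is a monotone contraction, so $\Psi\le\Psi'$ implies $q_\Psi\le q_{\Psi'}$.

The algorithm takes $m$, a confidence level $\delta\in(0,1)$, and the constants $W$ and $\zeta$ of Assumption 1 below. With a large absolute constant $C_0$, set
$$T=\lceil H\log n\rceil,\qquad \iota=\log\frac{2ndW\lambda|\mathcal A|}{m\delta},\qquad \beta=C_0W\sqrt{d(d+T)\iota}+\sqrt\lambda\,W+2\zeta\sqrt n,$$
$$\omega=\frac{8\beta}{m},\qquad \Gamma(s,a)=\frac{8\omega\sqrt d}{m}\|\phi(s,a)\|_*+4\zeta.$$

**Algorithm 1: Anchored Replay**

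1. Compute an anchor $b$ as in Lemma 1, and set $L_0\equiv-\zeta$.
2. For $t=0,\dots,T$:
   - 2.1 Let $\ell_t(s)=\max_aL_t(s,a)$ and $\Psi_t(s,x)=\max\{x,\ell_t(s)\}$.
   - 2.2 Starting from $w=0$, repeat the ridge regression $w\leftarrow w-\Lambda^{-1}R_{\Psi_t}(w)$ until $\|R_{\Psi_t}(w)\|_*\le\beta$. Call the result $w_t$.
   - 2.3 Set $L_{t+1}=\max\{L_t,\ \phi^\top w_t-\Gamma\}$.
3. Let $\hat a(s)$ be the first maximizer of $L_T(s,\cdot)$, and let
$$p(s)=\operatorname{clip}\Big(\frac{\ell_T(s)-\phi(s,b)^\top w_T-\omega\|\phi(s,b)\|_*-\zeta}{\zeta}\Big).$$
Let $\bar\pi$ play $\hat a(s)$ with probability $p(s)$ and follow $b$ otherwise. Output the policy $\hat\pi$ that plays $\hat a$ at the first step and follows $\bar\pi$ afterwards.

The functions $L_t$ are stored through the vectors $w_j$, so the state space is never enumerated. The penalty $\Gamma$ follows [7], and falling back on a baseline policy follows [10].

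### 2.4 Instability of Direct Reuse

A positive margin does not make standard critics stable, as the following variant of the example in [18] shows. There is one state, the reward is zero, and the two actions have features $1/3$ and $1$. Every $Q^\pi$ is zero and hence linear.

Let the buffer be a long trajectory that uses the second action one time in ten, so that $\mathbb E\phi^2=0.2$ and $\mathbb E\phi=0.4$. For the policy that always uses the second action, the limiting LSTD matrix is $0.2-0.4\gamma$, which vanishes at $\gamma=1/2$. For $\gamma>1/2$, fitted Q-iteration multiplies a positive error by $2\gamma$ at every step.

The instability comes from changing the action at a state where the action does not matter. All our methods stay near the anchor until the data show that the action matters.

### 2.5 Summary of Main Theoretical Results

1. Historical buffers have margin $1/(2H)$ with high probability.
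2. On such a buffer, Algorithm 1 loses at most $\widetilde O\big(\operatorname{poly}(d,H,W)\sqrt\kappa\,(n^{-1/2}+\zeta)\big)$ against any policy with relative condition number $\kappa$. Here $\zeta$ bounds the approximation error.
3. With exact features and full feature coverage, NPG started near the anchor attains the rate $n^{-1/2}$ without any penalty.

## 3 Convergence Analysis

### 3.1 Regularity Conditions

**Assumption 1.**

- (A.1.1) $\|\phi(s,a)\|\le1$ for all $(s,a)$.
- (A.1.2) There are $W\ge H$ and $\zeta\in[n^{-1/2},1]$ such that every policy $\pi$ has a vector $w^\pi$ with $\|w^\pi\|\le W$ and $\|Q^\pi-\phi^\top w^\pi\|_\infty\le\zeta$.
- (A.1.3) For some filtration $(\mathcal F_i)$, the pair $(s_i,a_i)$ is $\mathcal F_{i-1}$-measurable, and $s_i'$ is $\mathcal F_i$-measurable with conditional law $P(\cdot|s_i,a_i)$.

Condition (A.1.2) is an approximate form of the assumption under which the lower bounds of [3, 20] hold. For exact features we take $\zeta=n^{-1/2}$. Condition (A.1.3) lets every sample depend on all earlier ones. In particular, it allows the dependence across iterations that biases the estimator of [12].

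**Proposition 1.** Let $\lambda=24H\log(2d/\delta)$. In each of the following cases, the buffer has margin $1/(2H)$ with probability at least $1-\delta$.

(a) For each $i$, a start distribution and a policy are chosen from the past in any way. The policy is run, and the transition at an independent time $\tau$ with $\mathbb P(\tau=h)=(1-\gamma)\gamma^h$ is recorded.

(b) The buffer holds consecutive steps of an agent that chooses actions in any way. The agent is restarted only at terminal states, whose features are zero, or by an independent coin that comes up with probability at most $1-\gamma$ after each step.

In case (a), let $\mu$ be the average of the $n$ occupancy measures. On the same event, $\Lambda\succeq\frac n2\mathbb E_\mu[\phi\phi^\top]$.

Case (a) is the sampling scheme of [12], with the reward and next state recorded and the entire history reused. Case (b) includes a single trajectory with no mixing assumption.

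### 3.2 Global Guarantee by Optimal Stopping

**Theorem 1.** Under Assumption 1, the following holds with probability at least $1-\delta$. If the buffer has margin $m$, then Algorithm 1 runs in time polynomial in $n,d,|\mathcal A|,H,1/m$, and every policy $\pi$ satisfies
$$\eta(\pi)-\eta(\hat\pi)\le\frac{128H\beta\sqrt d}{m^2}\,\mathbb E_{d^\pi}\|\phi(s,a)\|_*+10H\zeta.$$

Time counts real arithmetic, elementary functions, feature evaluations and $d\times d$ eigendecompositions. The bound has the form known for linear MDPs [7], although Bellman backups here need not be linear. The comparator may spend all its time in states that the historical policies never reach.

We outline the proof first. Each round solves an optimal stopping problem: follow $b$, or stop and collect $\ell_t$. Regression for a stopping problem inherits the stability of the underlying chain, as Tsitsiklis and Van Roy observed [19]. Stability would be of little use if the true solution were far from linear. The main point is that, as long as $L_t$ is a valid lower bound, this solution is *exactly* the action-value function of some policy. Earlier estimation errors change which policy that is, but they add no approximation error. They therefore do not compound across rounds.

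**Lemma 1.** If the buffer has margin $m$, then at most $8n^2\log|\mathcal A|/m^2$ projected gradient steps on a convex function give a matrix $X$ such that
$$b(a|s)\propto\exp\big(-\phi(s,a)^\top X\phi(s,a)\big)$$
satisfies (1). Moreover, $\|X\|_F\le16\sqrt d\,n^2\log|\mathcal A|/m^2$.

**Lemma 2.** Suppose (1) holds. For every backup rule $\Psi$ and all $w,k\in\mathbb R^d$,
$$\|w-k\|_\Lambda\le\frac4m\|R_\Psi(w)-R_\Psi(k)\|_*.$$
Each regression in Step 2.2 multiplies the norm of the residual by at most $1-m/4$.

**Lemma 3.** Let $q=r+\gamma Pv$, where $v$ is bounded and $\min_aq(s,a)\le v(s)\le\max_aq(s,a)$ for all $s$. Then $q=Q^{\pi}$ for some policy $\pi$.

Lemma 3 is elementary, and is related to the geometry of value functions studied in [4]. The last lemma controls the sampling error for the rules
$$\Psi_t^\tau(s,x)=(1-\tau)\max\{x,\ell_t(s)\}+\tau\big(p(s)\ell_t(s)+(1-p(s))x\big),\qquad t\le T,\ \tau\in[0,1].$$
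Note that $\Psi_t^0=\Psi_t$ depends only on the vectors $w_j$ with $j<t$.

**Lemma 4.** Under Assumption 1, the following holds with probability at least $1-\delta$. Let $\Psi=\Psi_t^\tau$ be built from an anchor as in Lemma 1 and any vectors $w_j$ of norm at most $W+\omega$, with $\ell_t\le H$. If $\|k\|\le W$ and $\|q_\Psi-\phi^\top k\|_\infty\le\zeta$, then $\|R_\Psi(k)\|_*\le\beta$.

**Proof of Theorem 1.** We work on the event of Lemma 4, and write $q_t=q_{\Psi_t}$ and $f_t=\phi^\top w_t$.

*Step 1: every round is accurate.* We show by induction that $L_t\le q_t$ and that $\|w_j\|\le W+\omega$ for $j<t$. For $t=0$, this holds because $q_0=Q^b\ge0$.

Suppose it holds for $t$. Then $\max\{q_t(s,b),\ell_t(s)\}$ lies between $q_t(s,b)$ and $\max_aq_t(s,a)$. By Lemma 3, $q_t$ is the action-value function of a policy. Hence $\ell_t\le H$, and (A.1.2) gives $k_t$ with $\|k_t\|\le W$ and $\|q_t-\phi^\top k_t\|_\infty\le\zeta$.

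Lemmas 2 and 4 yield $\|w_t-k_t\|_\Lambda\le8\beta/m=\omega$. Thus $\|w_t\|\le W+\omega$, and
$$|f_t-q_t|\le\omega\|\phi\|_*+\zeta,\qquad |f_t(s,b)-q_t(s,b)|\le\omega\|\phi(s,b)\|_*+\zeta.\tag{2}$$
It follows that $L_{t+1}\le q_t$. Since $\ell_{t+1}\ge\ell_t$, we also have $q_t\le q_{t+1}$, which completes the induction.

The initial residual in Step 2.2 has norm at most $(1+H)\sqrt n$. Each round therefore uses $O(m^{-1}\log(nH))$ regressions. With Lemma 1, this proves the claim about running time.

*Step 2: the lower bound is large.* By (2), for every $(s,a)$,
$$\ell_{t+1}(s)\ge q_t(s,a)-2\Gamma(s,a)\ge r(s,a)+\gamma P\ell_t(s,a)-2\Gamma(s,a).$$
Unroll this inequality for $T$ steps along $\pi$. Since $\gamma^T\le1/n\le\zeta$, we get
$$\mathbb E_{\rho_0}\ell_T\ge\eta(\pi)-2H\,\mathbb E_{d^\pi}\Gamma-2H\zeta.\tag{3}$$

*Step 3: the output attains the lower bound.* The function $q_T$ uses the exact stopping decision, which the algorithm does not know. We deform it continuously into the decision that the algorithm uses.

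Let $q^\tau=q_{\Psi_T^\tau}$, so that $q^0=q_T$. Since $\Psi_T^\tau\le\Psi_T$, we have $q^\tau\le q_T$. Each fixed-point map preserves the ball $\|q\|_\infty\le H$, so
$$\|q^\tau-q^{\tau'}\|_\infty\le2H^2|\tau-\tau'|.\tag{4}$$
We claim that
$$L_T\le q^\tau\quad\Longrightarrow\quad L_T\le q^\tau-\zeta.\tag{5}$$

Assume $L_T\le q^\tau$. Wherever $p(s)>0$, inequality (2) gives $\ell_T(s)\ge q_T(s,b)\ge q^\tau(s,b)$. At every state, therefore,
$$q^\tau(s,b)\le\Psi_T^\tau(s,q^\tau(s,b))\le\max\{q^\tau(s,b),\ell_T(s)\}\le\max_aq^\tau(s,a).$$
By Lemma 3, $q^\tau$ is the action-value function of a policy. In particular, $L_0\le q^\tau-\zeta$. Let $k$ be the vector that (A.1.2) gives for this policy.

At $x=f_T(s,b)$, the rules $\Psi_T^\tau$ and $\Psi_T$ agree if $\ell_T(s)\le x$ or $p(s)=1$. Otherwise they differ by at most
$$\ell_T(s)-x\le\omega\|\phi(s,b)\|_*+2\zeta.$$
Multiplying (1) by $\Lambda^{-1}$ and taking traces gives $\gamma^2\sum_i\|\phi(s_i',b)\|_*^2\le d$. Inequality (7) of the appendix then yields
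$$\|R_{\Psi_T^\tau}(w_T)\|_*\le\beta+\omega\sqrt d+2\zeta\sqrt n\le2\beta+\omega\sqrt d.$$
By Lemmas 2 and 4,
$$\|w_T-k\|_\Lambda\le\frac4m(3\beta+\omega\sqrt d)\le\frac{6\omega\sqrt d}{m}.$$
For $j<T$, we use (2) twice together with $q_j\le q_T$ to obtain
$$f_j\le f_T+2\omega\|\phi\|_*+2\zeta\le q^\tau+\frac{8\omega\sqrt d}{m}\|\phi\|_*+3\zeta=q^\tau+\Gamma-\zeta.$$
This proves (5).

We know that $L_T\le q^0$. By (4) and (5), we may increase $\tau$ in steps of $\zeta/(2H^2)$ and conclude that $L_T\le q^1$. Hence $\Psi_T^1(s,q^1(s,b))\le q^1(s,\bar\pi)$, which gives $q^1\le r+\gamma P^{\bar\pi}q^1$. Iterating this inequality shows that $Q^{\bar\pi}\ge q^1\ge L_T$. Finally,
$$\eta(\hat\pi)=\mathbb E_{\rho_0}Q^{\bar\pi}(s,\hat a(s))\ge\mathbb E_{\rho_0}\ell_T,$$
and (3) completes the proof. $\blacksquare$

### 3.3 Consequences

**Corollary 1.** Suppose Assumption 1 holds and the buffer is generated as in Proposition 1(a). Take $m=1/(2H)$ and $\lambda=24H\log(2d/\delta)$. With probability at least $1-2\delta$, every policy $\pi$ and every $\kappa\ge1$ with $\mathbb E_{d^\pi}[\phi\phi^\top]\preceq\kappa\,\mathbb E_\mu[\phi\phi^\top]$ satisfy
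$$\eta(\pi)-\eta(\hat\pi)=\widetilde O\Big(H^3d\sqrt\kappa\Big(W\sqrt{\tfrac{d(d+H)}{n}}+\zeta\Big)\Big).\tag{6}$$
In case (b), the same holds with $\Lambda/n$ in place of $\mathbb E_\mu[\phi\phi^\top]$.

**Proof.** We have $\mathbb E_{d^\pi}\|\phi\|_*^2\le2\kappa d/n$. Apply Theorem 1 and Jensen's inequality. $\blacksquare$

The constant $\kappa$ is the relative condition number used for on-policy NPG in [2]. It is at most the largest importance weight $\|d^\pi/\mu\|_\infty$, and it can be small when that weight is infinite.

**Corollary 2.** In the setting of Corollary 1, let $\nu$ be a distribution on state-action pairs with $\phi^\top\mathbb E_\nu[\phi\phi^\top]^{-1}\phi\le d$ everywhere. Start every rollout from $\nu$ and follow one arbitrary policy. Then (6) holds against an optimal policy, with $\kappa$ replaced by $H$.

**Proof.** Here $\mu\ge\nu/H$, so $\|\phi\|_*^2\le2Hd/n$ everywhere. $\blacksquare$

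Such a $\nu$ exists for a compact spanning feature set by the Kiefer–Wolfowitz theorem (see [11]). Thus one batch of rollouts of any policy replaces all the on-policy batches of [11]. In contrast, a batch of state-action queries fixed in advance may have to be exponentially large [22].

## 4 Convergence Rate of Natural Policy Gradient

Algorithm 1 is a dynamic programming method. We now show that NPG itself can run on the buffer, using the ordinary LSTD estimate
$$\widehat w^{\,\pi}=(A^\pi)^{-1}\sum_i\phi_ir_i,\qquad A^\pi=\Lambda-\gamma\sum_i\phi_i\,\phi(s_i',\pi)^\top.$$
Fix $\sigma\in(0,1]$. Call the buffer *regular* if it has margin $m$ and $\frac1n\sum_i\phi_i\phi_i^\top\succeq\sigma I$. The second condition is the feature coverage assumed in [20]. Put
$$D=\frac{8H}{m\sigma},\qquad \beta_1=C_0d\iota+\sqrt\lambda,\qquad \epsilon_n=\frac{4D\beta_1W}{\sqrt n}.$$

**Assumption 2.**

- (A.2.1) $Q^\pi=\phi^\top w^\pi$ exactly, for every policy $\pi$.
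- (A.2.2) $n\ge16D^4\beta_1^2$. In particular, $\epsilon_n\le W$.

**Theorem 2.** Let $\pi_0=(1-\xi)b+\xi\operatorname{Unif}(\mathcal A)$ with $\xi=1/(16D)$. Starting from $\theta_0=0$, run
$$\pi_t=\pi_{\theta_t},\qquad \theta_{t+1}=\theta_t+\alpha\,\widehat w^{\,\pi_t},\qquad \alpha=\frac1{8Dn\epsilon_n}.$$
Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. If the buffer is regular, then $A^{\pi_t}$ is invertible for all $t<n$, and
$$\max_\pi\eta(\pi)-\frac1n\sum_{t=0}^{n-1}\eta(\pi_t)\le H\epsilon_n\big(3+8D\log(16D|\mathcal A|)\big)=\widetilde O\Big(\frac{H^3W(d+\sqrt\lambda)}{m^2\sigma^2\sqrt n}\Big).$$

Policies with singular LSTD matrices can exist, as Section 2.4 shows. The theorem says that NPG becomes near-optimal before it can reach one. The next result evaluates even those policies.

**Theorem 3.** Fix any policy $\pi$. Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. If the buffer is regular, then $t=O(d\log(2nd))$ LSTD solves produce a vector $w$ with
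$$\|Q^\pi-\phi^\top w\|_\infty\le7H\sqrt t\,\epsilon_n.$$

For a log-linear $\pi$, this estimates the natural gradient without likelihood ratios or given advantages.

Both proofs rest on the same fact. Let $\mathcal U$ be the linear span of all the functions $Q^\pi$. Call a state $s$ *neutral* if $q(s,\cdot)$ is constant for every $q\in\mathcal U$. We show that LSTD is accurate for every policy that stays near the anchor on neutral states, whatever it does elsewhere. NPG has this property because only estimation error moves it on those states.

Write $K^\pi u=(I-\gamma P^\pi)^{-1}\gamma Pu$.

**Lemma 5.** Under (A.2.1), $K^bu\in\mathcal U$ for every policy $b$ and every bounded $u$ that vanishes on neutral states.

This is a discounted counterpart of the state-skipping idea of Weisz, György and Szepesvári [21]. Their finite-horizon argument switches policies at a given stage. Stationary policies cannot do this, so we use analytic continuation instead.

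**Lemma 6.** Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. Suppose the buffer is regular. Let $\pi'$ be either a policy $\pi_\theta$ with $\|\theta\|\le\sqrt n$, or one of the mixtures in the proof of Theorem 3, built from $O(d\log(2nd))$ vectors of norm at most $2W$. If
$$\|\pi'(\cdot|s)-b(\cdot|s)\|_1\le\frac1{4D}\quad\text{at every neutral state }s,$$
then $A^{\pi'}$ is invertible and $\|\widehat w^{\,\pi'}-w^{\pi'}\|\le\epsilon_n$.

**Proof of Theorem 2.** Suppose $\|\widehat w^{\,\pi_j}-w^{\pi_j}\|\le\epsilon_n$ for all $j<t$. Then $\|\theta_t\|\le2\alpha nW\le\sqrt n$.

At a neutral state, $\phi(s,a)^\top w^{\pi_j}$ does not depend on $a$. Hence $\phi(s,\cdot)^\top\theta_t$ is within $\alpha n\epsilon_n=1/(8D)$ of a constant. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so
$$\|\pi_t(\cdot|s)-b(\cdot|s)\|_1\le\frac1{8D}+2\xi=\frac1{4D}.$$
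Lemma 6 gives $\|\widehat w^{\,\pi_t}-w^{\pi_t}\|\le\epsilon_n$. By induction, this holds for all $t<n$.

At each state, the iteration is exponential weights with gains $f_t=\phi^\top\widehat w^{\,\pi_t}\in[-2W,2W]$. The standard regret bound gives, for every $(s,a)$,
$$\frac1n\sum_t\big(f_t(s,a)-f_t(s,\pi_t)\big)\le\frac{\log(|\mathcal A|/\xi)}{\alpha n}+2\alpha W^2\le8D\epsilon_n\log(16D|\mathcal A|)+\epsilon_n.$$
The result follows from $\|f_t-Q^{\pi_t}\|_\infty\le\epsilon_n$ and the performance difference identity
$$\eta(\pi)-\eta(\pi_t)=H\,\mathbb E_{d^\pi}\big[Q^{\pi_t}(s,a)-Q^{\pi_t}(s,\pi_t)\big].\qquad\blacksquare$$

**Proof of Theorem 3.** Let $\Delta(s)=\phi(s,\pi)-\phi(s,b)$. For $t=1,2,\dots$, define
$$p_t(s)=\operatorname{clip}\Big(\frac{\max_{j<t}|\Delta(s)^\top w_j|}{2\epsilon_n}-1\Big),\qquad \pi_t=b+p_t(\pi-b),\qquad w_t=\widehat w^{\,\pi_t},$$
with $p_1=0$. Let $S_t=\epsilon_n^2I+\sum_{j<t}w_jw_j^\top$, and stop when $w_t^\top S_t^{-1}w_t\le1$.

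If the earlier estimates are accurate to $\epsilon_n$, then $|\Delta^\top w_j|\le2\epsilon_n$ on neutral states, so $p_t=0$ there. By Lemma 6 and induction, $\|w_t-w^{\pi_t}\|\le\epsilon_n$.

Each round that does not stop at least doubles $\det S_t$. After $t$ such rounds,
$$2^t\le(1+4tW^2/\epsilon_n^2)^d\le(1+tn)^d.$$
The procedure therefore stops within $O(d\log(2nd))$ rounds.

In the final round, every state with $p_t(s)<1$ satisfies $(\Delta^\top w_t)^2\le\Delta^\top S_t\Delta\le16t\epsilon_n^2$. So at every state,
$$|Q^{\pi_t}(s,\pi)-Q^{\pi_t}(s,\pi_t)|=(1-p_t(s))\,|\Delta(s)^\top w^{\pi_t}|\le6\sqrt t\,\epsilon_n.$$
Identity (10) of the appendix gives $\|Q^\pi-Q^{\pi_t}\|_\infty\le6H\sqrt t\,\epsilon_n$. Take $w=w_t$. $\blacksquare$

## 5 Necessity of the Margin

The next result is a quantitative form of the example of Amortila, Jiang and Xie [3].

**Proposition 2.** Let $n=2N+k$, where $N\ge1$ and $0\le k\le N$ are integers. There are two MDPs with $\gamma=1/2$ and common exact features in $\mathbb R^2$, and a fixed list of $n$ state-action pairs, with the following properties.

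- Assumption 1 holds with $W=3$.
- The buffer always satisfies the inequality of Definition 1 with $m=k/n$, and $\frac1n\sum_i\phi_i\phi_i^\top\succeq I/12$.
- Every learner has expected suboptimality at least $1/(96\sqrt{\max\{mn,1\}})$ in one of the two MDPs.

**Proof.** At the initial state, action 1 has feature $e_1/2$ and reward $0$, and leads to a state $x$. Action 2 has feature $e_2$ and reward $2/3$, and leads to an absorbing state with zero features and rewards.

At $x$, both actions have feature $e_1$ and reward $1$. The process stays at $x$ with probability $z=\frac12\pm\varepsilon$ and is otherwise absorbed, where $\varepsilon=1/(8\sqrt{\max\{k,1\}})$. Every policy has $w^\pi=(2/(2-z),\,2/3)$. The better initial action depends on the sign, and the other action loses at least $\varepsilon/3$.

Sample each initial action $N$ times, and sample $x$ a total of $k$ times. The unregularized Gram matrix is $\operatorname{diag}(N/4+k,\,N)\succeq nI/12$. The left side in Definition 1 is at most $\frac{N+k}{4}e_1e_1^\top$, and $\frac{N+k}{N+4k}\le1-\frac kn$.

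The Kullback–Leibler divergence between the two data laws is at most $\frac{32}3k\varepsilon^2\le\frac16$. By Pinsker's inequality, the learner takes the wrong action with probability at least $1/4$ in one of the MDPs. $\blacksquare$

At $m=0$ the error stays constant for every $n$, so the strict inequality $m>0$ cannot be relaxed.

## 6 Conclusion

When all action-value functions are approximately linear, historical data determine a policy that competes with every policy they cover in feature space. That policy can be computed in polynomial time. The data need only stabilize one policy, and data produced by running policies have this property.

The results have several limits. Unlike [12, 13], they need accurate features for all policies. Realizability of the target policy alone does not suffice for evaluation, even from trajectories [6]. The powers of $d$, $H$ and $1/m$ are not optimized. Theorems 2 and 3 require exact features, and we do not know whether Theorem 2 tolerates approximation error as Theorem 1 does.

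## Appendix A Technical Proofs

Since $\sum_i\phi_i\phi_i^\top\preceq\Lambda$, all real numbers $z_1,\dots,z_n$ satisfy
$$\Big\|\sum_i\phi_iz_i\Big\|_*\le\Big(\sum_iz_i^2\Big)^{1/2}.\tag{7}$$
We write $\mathcal E(v)=\sum_i\phi_i\big(v(s_i')-Pv(s_i,a_i)\big)$.

### A.1 Proof of Proposition 1

We use the matrix Chernoff supermartingale of [17]. Let $0\preceq Y_i\preceq I$ be adapted $d\times d$ matrices with conditional means $\bar Y_i$. Then for every real $\vartheta$,
$$\mathbb E\operatorname{tr}\exp\Big(\vartheta\sum_iY_i-(e^\vartheta-1)\sum_i\bar Y_i\Big)\le d.$$
Take $\vartheta=\pm\varepsilon$ with $\varepsilon=1/(8H)$, and put $c=\log(2d/\delta)/\varepsilon=\lambda/3$. By Markov's inequality and $e^\vartheta-1\le\vartheta+\vartheta^2$, each of the following holds with probability at least $1-\delta/2$:
$$\sum_iY_i\preceq(1+\varepsilon)\sum_i\bar Y_i+cI,\qquad (1-\varepsilon)\sum_i\bar Y_i\preceq\sum_iY_i+cI.\tag{8}$$
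For $m=1/(2H)$, we have $\gamma(1+\varepsilon)/(1-\varepsilon)\le1-m$.

In both cases, let $a_i'$ be the action that would be taken at $s_i'$ if the trajectory continued. Put $Y_i=\phi_i\phi_i^\top$ and $Y_i'=\phi(s_i',a_i')\phi(s_i',a_i')^\top$.

In case (a), condition on the past before the $i$-th rollout. Shifting the geometric time by one gives $\gamma\bar Y_i'\preceq\bar Y_i$. Apply the first part of (8) to $Y'$ and the second to $Y$. Since $1-m\ge1/2$, we get
$$\gamma^2\sum_iY_i'\preceq(1-m)\Big(\sum_iY_i+cI\Big)+cI\preceq(1-m)\Lambda.$$
The second part of (8) also gives $\Lambda\succeq\frac n2\mathbb E_\mu[\phi\phi^\top]$.

In case (b), let $z_i$ indicate that the $i$-th coin lets the trajectory continue. For $i<n$, the matrix $z_iY_i'$ equals either zero or $Y_{i+1}$. Hence $\sum_iz_iY_i'\preceq\sum_iY_i+I$. Apply the second part of (8) to $z_iY_i'$, conditioning on everything before the coin. This gives $(1-\varepsilon)\gamma\sum_iY_i'\preceq\Lambda$, which implies the claim. $\blacksquare$

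### A.2 Proof of Lemma 1

Let $x_{ia}=\Lambda^{-1/2}\phi(s_i',a)$, so that $\|x_{ia}\|\le1$. On positive semidefinite matrices, define the convex function
$$\Phi(Y)=\gamma^2\sum_i\log\sum_ae^{-x_{ia}^\top Yx_{ia}}+(1-m)\operatorname{tr}Y.$$
Keeping only the term $a=a_i'$ in each sum shows that $\Phi\ge0$. Also, $\Phi(0)\le n\log|\mathcal A|$.

With $X=\Lambda^{-1/2}Y\Lambda^{-1/2}$ and $b$ as in the statement,
$$\nabla\Phi(Y)=(1-m)I-\gamma^2\sum_{i,a}b(a|s_i')x_{ia}x_{ia}^\top.$$
This gradient is $n$-Lipschitz in the Frobenius norm.

Starting from $Y=0$, let $Y^+$ be the positive part of $Y-\nabla\Phi(Y)/n$. Then
$$\Phi(Y^+)\le\Phi(Y)-\frac n2\|Y^+-Y\|_F^2,\qquad \nabla\Phi(Y)\succeq n(Y-Y^+).$$
Until $\nabla\Phi(Y)\succeq-\frac m2I$, each step therefore lowers $\Phi$ by more than $m^2/(8n)$. Once that inequality holds, Jensen's inequality gives (1).

Each step has length at most $2\sqrt d$, and $\|X\|_F\le\|Y\|_F$. This gives the norm bound. $\blacksquare$

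### A.3 Proof of Lemma 2

Write $R_\Psi(w)=\Lambda w-g(w)$. By (7), the Lipschitz property of $\Psi$, and (1),
$$\|g(w)-g(k)\|_*\le\gamma\Big(\sum_i\big(\phi(s_i',b)^\top(w-k)\big)^2\Big)^{1/2}\le\Big(1-\frac m4\Big)\|w-k\|_\Lambda.$$
The triangle inequality gives the first claim.

For $w^+=\Lambda^{-1}g(w)$, we have $R_\Psi(w^+)=g(w)-g(w^+)$ and $\|w-w^+\|_\Lambda=\|R_\Psi(w)\|_*$. This gives the second claim. $\blacksquare$

### A.4 Proof of Lemma 3

At each state, mix the first minimizer and the first maximizer of $q(s,\cdot)$ so that $q(s,\pi)=v(s)$. Then $q=r+\gamma P^\pi q$, and the only bounded solution of this equation is $Q^\pi$. $\blacksquare$

### A.5 Proof of Lemma 4

For a fixed $v$ with $|v|\le B$, Theorem 1 of [1] gives
$$\|\mathcal E(v)\|_*^2\le B^2\big(d\log(1+n)+2\log(1/\delta)\big)$$
with probability at least $1-\delta$.

Now consider a fixed family of such functions, with $B\ge1$. Suppose it is indexed by a subset of the ball of radius $M\ge1$ in $\mathbb R^J$, where $J\ge d$, and is $M$-Lipschitz in the index with respect to the sup norm. The family has an $n^{-1/2}$-net of size at most $(1+2M^2\sqrt n)^J$. A union bound over the net, with (7) for the discretization error, gives
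$$\sup_v\|\mathcal E(v)\|_*\le CB\sqrt{J\log(2nM/\delta)}\tag{9}$$
with probability at least $1-\delta$, where $C$ is an absolute constant.

Apply (9) to the functions $v=\Psi_t^\tau(\cdot,\phi(\cdot,b)^\top k)$, truncated to $[-W,W]$, and take a union bound over $t$. To make the family independent of the data, treat $X$, $\Lambda^{-1/2}$, $w_0,\dots,w_T$, $k$ and $\tau$ as free parameters. There are $O(d(d+T))$ real parameters in total.

The functions are built from sums, products, norms, maxima, clipping and softmax, and $1/\zeta\le\sqrt n$. Hence $\log M=O(\iota+\log C_0)$. For large $C_0$, the right side of (9) is at most $C_0W\sqrt{d(d+T)\iota}$. Under the hypotheses of the lemma, the truncation has no effect.

Finally,
$$R_\Psi(k)=\lambda k+\sum_i\phi_i\,(\phi^\top k-r-\gamma Pv)(s_i,a_i)-\gamma\mathcal E(v).$$
The first term has norm at most $\sqrt\lambda\,W$. Since $q_\Psi$ is a fixed point and $\Psi$ is 1-Lipschitz, $\|\phi^\top k-r-\gamma Pv\|_\infty\le2\zeta$. By (7), the second term has norm at most $2\zeta\sqrt n$. The three bounds sum to at most $\beta$. $\blacksquare$

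### A.6 Proof of Lemma 5

The space $\mathcal U$ is finite dimensional, so it is closed under pointwise limits. Each $K^\pi$ preserves bounded pointwise convergence.

Subtracting two Bellman equations gives
$$Q^{\pi'}-Q^\pi=K^\pi\big[Q^{\pi'}(\cdot,\pi')-Q^{\pi'}(\cdot,\pi)\big].\tag{10}$$
Replace $\pi'$ by $\pi+\tau(\pi'-\pi)$, divide by $\tau$, and let $\tau\downarrow0$. This shows that
$$K^\pi\big[Q^\pi(\cdot,\pi')-Q^\pi(\cdot,\pi)\big]\in\mathcal U\quad\text{for all }\pi,\pi'.$$

Fix two actions $a,a'$, and put $g^\pi=Q^\pi(\cdot,a)-Q^\pi(\cdot,a')$. Take two choices of $\pi'$ that play $a$ and $a'$ respectively on a measurable set $E$ and agree elsewhere. Subtracting gives $K^\pi[\mathbf 1_Eg^\pi]\in\mathcal U$. Hence $K^\pi[hg^\pi]\in\mathcal U$ for every bounded $h$. Choosing $h=u\,\mathbf 1\{|g^\pi|>1/j\}/g^\pi$ and letting $j\to\infty$, we get
$$K^\pi\big[u\,\mathbf 1\{g^\pi\ne0\}\big]\in\mathcal U.\tag{11}$$

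Finitely many action-value functions span $\mathcal U$. The non-neutral states therefore form a finite union of sets $\{g^{\pi^\circ}\ne0\}$, taken over policies $\pi^\circ$ and pairs of actions. By linearity, we may assume that $u$ is supported on one of these sets.

Let $\pi_\tau=(1-\tau)b+\tau\pi^\circ$, and fix $s$ with $u(s)\ne0$. The Neumann series shows that $\tau\mapsto g^{\pi_\tau}(s)$ is real analytic on a neighborhood of $[0,1]$. It is nonzero at $\tau=1$, so it is nonzero for all sufficiently small $\tau>0$.

Thus $u\,\mathbf 1\{g^{\pi_\tau}\ne0\}\to u$ boundedly and pointwise as $\tau\downarrow0$. Also, $K^{\pi_\tau}\to K^b$ in operator norm. Taking the limit in (11) proves the lemma. $\blacksquare$

### A.7 Proof of Lemma 6

Let $G$ be the set of non-neutral states. It does not depend on the data. For $e,k\in\mathbb R^d$, put
$$u=\mathbf 1_G\,\big(\phi(\cdot,\pi')-\phi(\cdot,b)\big)^\top e,\qquad v=\phi(\cdot,b)^\top k+u.$$
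The policies in the lemma, together with the anchor, have $O(d^2\iota)$ real parameters. The norms and Lipschitz constants of these parameters are $e^{O(\iota)}$. By (9) and homogeneity, with probability at least $1-\delta$,
$$\|\lambda k-\gamma\mathcal E(v)\|_*\le\beta_1(\|k\|+\|e\|)\tag{12}$$
for all $b,\pi',e,k$ simultaneously. Regularity gives
$$\|y\|\le\sigma^{-1/2}\|\phi^\top y\|_\infty,\qquad \|y\|\le(n\sigma)^{-1/2}\|y\|_\Lambda\qquad\text{for all }y.$$

Fix $e$. By Lemma 5, there is $k$ with $\phi^\top k=K^bu$. Then $\phi^\top k=\gamma Pv$ and $\|k\|\le2H\sigma^{-1/2}\|e\|$, so $\|k\|+\|e\|\le D\|e\|$. Moreover,
$$A^bk-\gamma\sum_i\phi_iu(s_i')=\lambda k-\gamma\mathcal E(v).$$
On neutral states, $|(\phi(s,\pi')-\phi(s,b))^\top e|\le\|e\|/(4D)$. Therefore (7) and (12) give
$$\|A^b(e-k)\|_*\le\|A^{\pi'}e\|_*+\Big(\frac{\sqrt n}{4D}+\beta_1D\Big)\|e\|.\tag{13}$$

Let $\tilde\pi$ equal $\pi'$ on $G$ and $b$ elsewhere. By the choice of $k$,
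$$(I-\gamma P^{\tilde\pi})\,\phi^\top e=(I-\gamma P^b)\,\phi^\top(e-k).$$
Hence $\|\phi^\top e\|_\infty\le2H\|e-k\|$. Lemma 2 with $\Psi(s,x)=x$ now gives
$$\|e\|\le\frac{2H}{\sigma\sqrt n}\|e-k\|_\Lambda\le\frac D{\sqrt n}\|A^b(e-k)\|_*.$$
Combining this with (13) and (A.2.2), we obtain
$$\|e\|\le\frac{2D}{\sqrt n}\|A^{\pi'}e\|_*\qquad\text{for every }e.$$
In particular, $A^{\pi'}$ is invertible.

Finally, take $e=k=w^{\pi'}$ in (12). Since $Q^{\pi'}(s,\cdot)$ is constant off $G$, we have $v=Q^{\pi'}(\cdot,\pi')$. Therefore
$$\Big\|A^{\pi'}w^{\pi'}-\sum_i\phi_ir_i\Big\|_*\le2\beta_1W,$$
and $\|\widehat w^{\,\pi'}-w^{\pi'}\|\le4D\beta_1W/\sqrt n=\epsilon_n$. $\blacksquare$
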